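# Sharp Accuracy Exponents for Communication-Free Frequency Control with Equilibria in Linearized Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Secondary frequency control must restore the frequency and share the load at least cost. This paper determines how well both can be done without a communication network. We consider a linearized lossless grid with a controllable grid-forming or grid-following inverter at every bus, strongly convex costs, constant loads, and no line limits. Each controller reads its own frequency and its incident line flows with error at most $\eta$. It may be nonlinear, time-varying, or randomized, but the closed loop must have an equilibrium for every load and must meet its tolerances from every initial state. We show that exact optimality is then impossible, even with perfect meters. For a fixed network and small $\eta$, a frequency tolerance $\Delta$ forces a dispatch error of order at least
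$$\max\{\eta(\eta+\Delta)^{-1/(\rho+1)},\ \eta^{(\rho+1)/(\rho+2)}\},$$
where $\rho+1$ is the least number of buses incident to the lines of a cut. When $\Delta$ is at least a suitable constant times $\eta$, we construct controllers that attain this bound within a factor $\eta^{-o(1)}$ on every connected network. They store the price in the low-order digits of the line flows. The factor is a constant on complete networks and on networks with a bridge, and it is necessarily unbounded on rings of four or more buses.

**Index Terms**—Secondary frequency control, inverter-based resources, economic dispatch, communication-free control, fundamental limits.

## I. Introduction

Inverter-based resources (IBRs) respond quickly and are deployed in large numbers. Both features favor secondary frequency controllers that rely on local measurements alone. However, least-cost operation requires all units to agree on a marginal price. Without a communication network, this agreement must be reached and maintained through the grid itself.

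Existing results concern particular control laws. Droop control shares the load through a nonzero frequency deviation [2]. Decentralized integral control removes the deviation, but it does not in general reach the optimal dispatch [3], and it has no synchronous solution under unequal meter biases [4]. With low gain and consistent initialization it is nearly optimal [5]. Leaky integrators accept a small frequency error in exchange for robustness [6], and noise limits the scalability of distributed integral control [7]. Line measurements have been used to replace a failed communication link [8], and data have been modulated onto power signals in DC microgrids [9]. We are not aware of an accuracy bound that covers all communication-free controllers.

Wang and Chen [1] study a network of grid-forming (GFM) and grid-following (GFL) inverters. Their distributed controller uses local frequency and line-flow meters together with neighbor communication, and they state that it converges globally to an optimal equilibrium. For the case without line limits, they reduce it to a frequency-only law, which they describe as optimal without any communication. We ask how close *any* communication-free scheme with these meters can come to that goal.

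We work in the linearized model of [1], with a controllable IBR at every bus. We consider schemes that have an equilibrium for every load and meet their tolerances from every initial state. Our contributions, compared in Table I, are as follows.

1) No such scheme is exactly optimal. With meter error $\eta$, we prove a lower bound on the dispatch error in terms of the frequency tolerance $\Delta$ and one graph parameter $\rho$.

2) For $\Delta\ge C\eta$ and no line limits, we match the exponents of this bound on every connected network. One construction is deterministic and uses a common clock. The other is randomized and needs no common clock. Both improve on every frequency-only scheme in the class by a power of $\eta$.

3) The remaining subpolynomial factor cannot be removed in general. It is unbounded on rings with at least four buses.

**Table I.** Dispatch error as $\eta\to0$ on a fixed network.

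| Controllers | Meters | $\Delta=C\eta$ | Best choice of $\Delta$ |
|---|---|---|---|
| Leaky integrator [6] (see Example 2) | frequency | $O(1)$ | $O(\eta^{1/2})$ |
| Lower bound, Theorem 1(b) | frequency | $\Omega(1)$ | $\Omega(\eta^{1/2})$ |
| Lower bound, Theorem 1(a) | frequency, flows | $\Omega(\eta^{\rho/(\rho+1)})$ | $\Omega(\eta^{(\rho+1)/(\rho+2)})$ |
| Construction, Theorem 2 | frequency, flows | $\eta^{\rho/(\rho+1)-o(1)}$ | $\eta^{(\rho+1)/(\rho+2)-o(1)}$ |

Several tools come from other fields. The lower bound adapts cut-and-paste arguments for silent self-stabilization and proof labeling [10], [11]. The two algorithms follow the ideas of local checking with global reset [12] and trial-and-error learning [13]. The code combines Behrend's construction [14] with the sum-of-squares method of Vrana and Christandl [15], which rests on [16]. Behrend-type codes and cut boundaries also appear in equality testing on graphs [17], [18]. In a power network the symbols are phase angles, and a bus observes only their differences. The code must be adapted to this, and it must then be imposed on the physical flows at an unknown load.

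## II. Dynamic Models and Problem Formulation

Throughout, $\|\cdot\|$ is the maximum norm. The positive constants $c$, $C$, and $\eta_0$ depend only on the network, the costs, the capacity limits, and the load set. The values of $c$ and $C$ may change between occurrences.

### A. Dynamic Model of Inverters and Network

Let $G$ be a connected simple graph on the buses $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Write $j\sim i$ for adjacent buses, and let $N[i]$ consist of $i$ and its neighbors. As in [1], all quantities are deviations from a nominal operating point:
$$J_i\dot\omega_i=-k_i\omega_i+u_i-d_i-\sum_{j\sim i}P_{ij},\qquad \dot\theta_i=\omega_i,\qquad P_{ij}=B_{ij}(\theta_i-\theta_j).\tag{1}$$
Here $u_i$ is the power setpoint, $d_i$ is an unknown constant load, $k_i>0$ is the droop coefficient, and $B_{ij}=B_{ji}>0$. We have $J_i>0$ at GFM buses and $J_i=0$ at GFL buses. Setpoints lie in $\mathcal U=\prod_i[\underline u_i,\overline u_i]$, and loads lie in a compact set $\mathcal D$.

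Let $L$ be the weighted Laplacian, $k=(k_i)$, and $K=\sum_ik_i$. For constant $u$, the steady state is linear in $u-d$:
$$\omega^{\rm ss}=\mathbf 1^\top(u-d)/K,\qquad L\theta^{\rm ss}=u-d-\omega^{\rm ss}k.\tag{2}$$
The network state $\xi$ consists of the angle differences and the GFM frequencies.

**Lemma 1.** *Let $0<\eta\le1/2$ and $u(t)\in\mathcal U$. There is a time $t_0$, depending only on $\xi(0)$, after which $\|\xi\|,\|\dot\xi\|\le C$. There is also $T\le C\log(1/\eta)$ such that, whenever $u$ has been constant for a time $T$ after $t_0$, all frequencies and flows are within $\eta$ of their values in (2).*

*Proof:* For $u=d$, the function $V=\frac12\sum_iJ_i\omega_i^2+\frac12\theta^\top L\theta$ is positive definite in $\xi$, and $\dot V=-\sum_ik_i\omega_i^2$. If $\dot V\equiv0$, then $\omega\equiv0$ and $L\theta=0$. By LaSalle's theorem the linear system for $\xi$ is exponentially stable. Both claims follow because $u-d$ is bounded. ∎

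### B. Optimal Dispatch Problem

For a total load $D$, let $u^*(D)$ be the solution of
$$\min_{u\in\mathcal U}\ \sum_if_i(u_i)\quad\text{subject to}\quad\mathbf 1^\top u=D.\tag{3}$$
This is the optimal frequency control problem of [1] without line limits.

**Assumption 1.** For every $i$, $\underline u_i<0<\overline u_i$, and $f_i$ is twice continuously differentiable with $f_i''>0$ and $f_i'(0)=0$. The set $\mathcal D$ contains a neighborhood of $0$, and $\mathbf 1^\top\underline u<\mathbf 1^\top d<\mathbf 1^\top\overline u$ for all $d\in\mathcal D$.

Each $u_i^*(D)$ is a nondecreasing function of a common price, and these functions sum to $D$. Hence each is nondecreasing and 1-Lipschitz in $D$, and $u^*(0)=0$. Near $D=0$ the slope of $u_i^*$ is $(1/f_i'')/\sum_j(1/f_j'')$. We can therefore fix $r,\sigma>0$ such that $[-r,r]^n\subseteq\mathcal D$ and
$$|u_i^*(D)-u_i^*(D')|\ge\sigma|D-D'|\qquad\text{for all }i\text{ and }|D|,|D'|\le nr.\tag{4}$$

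### C. Communication-Free Control Schemes

Bus $i$ receives readings $\hat\omega_i(t)$ and $\hat P_{ij}(t)$, $j\sim i$. Each differs from the true value by an arbitrary error signal bounded by $\eta$. The two ends of a line have separate meters.

A *scheme* assigns to each bus a causal rule that produces $u_i(t)\in[\underline u_i,\overline u_i]$. The rule may use an initial internal state, the time $t$, private random numbers, and the history of that bus's own readings. Its memory is unrestricted. The designer knows everything except the load and the meter errors.

**Definition 1.** A scheme is *$(\epsilon,\Delta)$-accurate at meter error $\eta$* if the following hold for every $d\in\mathcal D$, almost surely in the randomized case.

- **(C1) Equilibrium.** With exact readings, there is an initial state of the network and controllers from which $u$, $\omega$, and $P$ remain constant.
- **(C2) Global accuracy.** For all meter errors bounded by $\eta$, every closed-loop solution, from any initial state of the network and controllers, satisfies
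$$\limsup_{t\to\infty}\|\omega(t)\|\le\Delta,\qquad\limsup_{t\to\infty}\|u(t)-u^*(\mathbf 1^\top d)\|\le\epsilon.$$

Global convergence to an optimal equilibrium, the goal in [1], implies (C1) and (C2) with $\epsilon=\Delta=\eta=0$. Remark 2 shows that neither condition can be dropped from the lower bound.

## III. Accuracy Limits and Control Algorithm Design

### A. Lower Bound on the Dispatch Error

For $\emptyset\ne S\subsetneq\mathcal N$, let $\partial S$ be the set of buses, on either side, that are incident to a line between $S$ and its complement. Define
$$\rho=\min_S|\partial S|-1,\qquad E_\rho(\eta,\Delta)=\max\Big\{\frac{\eta}{(\eta+\Delta)^{1/(\rho+1)}},\ \eta^{\frac{\rho+1}{\rho+2}}\Big\}.\tag{5}$$
We have $\rho\ge1$, with equality exactly when $G$ has a bridge. Since $\partial\{i\}=N[i]$, we also have $|N[i]|\ge\rho+1$.

**Theorem 1.** *Under Assumption 1, let a scheme be $(\epsilon,\Delta)$-accurate at meter error $\eta\le\eta_0$.*

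*(a) If $\eta>0$, then $\epsilon\ge cE_\rho(\eta,\Delta)$.*

*(b) If $\eta>0$ and the controllers read only the frequency, then $\epsilon\ge c\max\{\eta/(\eta+\Delta),\sqrt\eta\}$.*

*(c) If $\eta=\Delta=0$, then $\epsilon>0$. If in addition the controllers read only the frequency, then $\epsilon\ge c$.*

The reason is as follows. At an equilibrium, the two sides of a cut can compare prices only through the common frequency and $\rho$ angle differences. Accuracy confines each difference to a range of order $\epsilon$, which holds about $\epsilon/\eta$ distinguishable values. The frequency adds about $1+\Delta/\eta$ values. Together they must distinguish about $1/\epsilon$ prices.

### B. Angle Codes

The following object controls both the lower bound and the construction.

**Definition 2.** An *angle code of height $q$* is a list $x^1,\dots,x^M\in\{-q,\dots,q\}^n$ with the following property. If $z\in\mathbb Z^n$ and indices $m_1,\dots,m_n$ satisfy
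$$z_i-z_j=x_i^{m_i}-x_j^{m_i}\qquad\text{for all }i\text{ and }j\sim i,\tag{6}$$
then $m_1=\dots=m_n$. Let $M(q)$ be the largest size of such a list.

In words, if every bus finds its local angle differences consistent with some codeword, then all buses have found the same codeword.

**Proposition 1.** *For integers $q\ge2$:*

*(a) $M(q)\le(4q+1)^\rho$.*

*(b) $M(q)\ge q^\rho\exp(-C\sqrt{\log q})$.*

*(c) If $\rho=1$ or $G$ is complete, then $M(q)\ge q^\rho$.*

*(d) If every bus has degree $\rho$ and $G$ is not complete, then $M(q)=o(q^\rho)$.*

The proof is in the Appendix.

### C. Target Dispatch and Local Test

Call a reading *settled* if it is within $2\eta$ of its value in (2) for the current $u$. By Lemma 1, readings are settled once $u$ has been held for a time $T$ after $t_0$.

Bus $i$ estimates its load by rounding $u_i-k_i\hat\omega_i-\sum_{j\sim i}\hat P_{ij}$ to a multiple $\hat d_i$ of $\eta$. With settled readings, $|\hat d_i-d_i|\le C_1\eta$ for a constant $C_1$. After clipping to a fixed range that contains all such values, $\hat d_i$ is described by $n_b=O(\log(1/\eta))$ bits.

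By the linearity of (2), we can fix $\tau=C_2\eta\ge\eta$ with the following property.

- **(P)** If $\|(u-d)-(u'-d')\|\le(C_1+1)\eta$, then the settled values of $\hat\omega_i$ and $\hat P_{ij}/B_{ij}$ for $(u,d)$ are within $\tau$ of the values $\omega^{\rm ss}$ and $\theta_i^{\rm ss}-\theta_j^{\rm ss}$ for $(u',d')$.

Set $h=3n\tau$, assume $\Delta\ge h$, and define
$$\delta=\min\{\Delta,\eta^{\frac{\rho+1}{\rho+2}}\},\quad Q=\lfloor\delta/h\rfloor,\quad q=\lceil\delta^{-1/(\rho+1)}\rceil,\quad\Lambda=(2nq+1)h.$$
For small $\eta$ we have $Q\ge1$. Fix an angle code of height $q$ and size $M=M(q)$, and write $E=E_\rho(\eta,\Delta)$. Since $\eta\delta^{-1/(\rho+1)}\le2E$ and $Q\ge\delta/(2h)$,
$$\eta\le\delta\le E\le\sqrt\eta,\qquad\Lambda\le CE,\qquad\frac1{QM}\le CE\,\frac{q^\rho}{M}.\tag{7}$$

Fix a compact interval $I\subset(\mathbf 1^\top\underline u,\mathbf 1^\top\overline u)$ whose interior contains all total loads. Place points $D_{\nu,m}\in I$, for $0\le\nu<Q$ and $1\le m\le M$, so that every point of $I$ is within $|I|/(QM)$ of one of them. The frequency will carry $\nu$, and the angles will carry $m$.

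*1) Target dispatch:* Given $\hat d$ with $\hat D=\mathbf 1^\top\hat d\in I$, let $D_{\nu,m}$ be a point nearest to $\hat D$. Let $u^\circ$ be the point on the segment from $\underline u$ to $\overline u$ whose entries sum to $\hat D$. Put
$$\tilde u=(1-\gamma)u^*(\hat D)+\gamma u^\circ,\qquad\gamma=C_3E.$$
Solve $L\theta^0=\tilde u-\hat d$, and choose $\theta_i^\sharp\in hx_i^m+\Lambda\mathbb Z$ within $\Lambda$ of $\theta_i^0$. All choices follow a fixed rule. The target is
$$u^\sharp(\hat d)=\tilde u+L(\theta^\sharp-\theta^0)+\nu hk.\tag{8}$$
By (2), the steady state for setpoints $u^\sharp(\hat d)$ and load $\hat d$ has frequency $\nu h$ and angles $\theta^\sharp$.

The point $\tilde u$ is at distance at least $c\gamma$ from the boundary of $\mathcal U$. By (7), $\|u^\sharp-\tilde u\|\le CE$, with $C$ independent of $C_3$. We choose $C_3$ so large that $u^\sharp$ lies in $\mathcal U$ at distance at least $(10K+1)\eta$ from its boundary, and then $\eta_0$ so small that $\gamma\le1$. Since $u^*$ is 1-Lipschitz, there is a number
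$$\beta\le CE(1+q^\rho/M)\tag{9}$$
such that $\|u^\sharp(\hat d)-u^*(D_{\nu,m})\|\le\beta-\eta$ for all such $\hat d$.

*2) Local test:* Bus $i$ *passes* if some pair $(\nu,m)$ satisfies
$$\begin{aligned}&|\hat\omega_i-\nu h|\le\tau,\qquad|u_i-u_i^*(D_{\nu,m})|\le\beta,\\&\operatorname{dist}\big(\hat P_{ij}/B_{ij}-h(x_i^m-x_j^m),\ \Lambda\mathbb Z\big)\le\tau\quad\text{for all }j\sim i.\end{aligned}\tag{10}$$

### D. Communication-Free Control Algorithms

**Algorithm 1 (deterministic, common clock).** Time is divided into cycles of $2+nn_b$ slots, each of length $T$. Bus $i$ stores a value $\hat u_i\in[\underline u_i,\overline u_i-10K\eta]$. In each slot it applies either $\hat u_i$ or a *pulse* $\hat u_i+10K\eta$.

1. In slot 1, apply $\hat u_i$. At its end, run the test (10), compute $\hat d_i$, and record $\hat\omega_i$. A pulse is *heard* in a later slot of the cycle if the frequency reading at the end of that slot exceeds the recorded one by more than $5\eta$.
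2. In slot 2, send a pulse if the test failed.
3. If no pulse was heard in slot 2, apply $\hat u_i$ for the rest of the cycle.
4. Otherwise, the buses take turns sending the bits of $\hat d_1,\dots,\hat d_n$, with a pulse for each 1. At the end of the cycle, set $\hat u_i=u_i^\sharp(\hat d)$ if the received $\hat d$ has its sum in $I$.

**Algorithm 2 (randomized, no common clock).** Each bus has an independent Poisson clock of rate one. At each tick it runs the test (10). If the test fails, it redraws $u_i$ uniformly from $[\underline u_i,\overline u_i]$.

**Theorem 2.** *Under Assumption 1, let $0<\eta\le\eta_0$ and $\Delta\ge C\eta$. Algorithms 1 and 2 are both $(\epsilon,\Delta)$-accurate at meter error $\eta$, with*
$$\epsilon\le E_\rho(\eta,\Delta)\exp\big(C\sqrt{\log(1/\eta)}\big).$$
*If $G$ has a bridge or is complete, then $\epsilon\le CE_\rho(\eta,\Delta)$. The setpoints always respect their capacity limits. They become constant after a finite time, almost surely in the case of Algorithm 2.*

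**Theorem 3.** *Under Assumption 1, suppose that every bus has degree $\rho$ and that $G$ is not complete. Then there is a function $g$ with $g(\eta)\to\infty$ as $\eta\to0$ such that every $(\epsilon,\Delta)$-accurate scheme at meter error $\eta$ has $\epsilon\ge g(\eta)E_\rho(\eta,\Delta)$.*

## IV. Theoretical Analysis

### A. Proofs of Theorems 1 and 3

Consider an $(\epsilon,\Delta)$-accurate scheme. We may assume $\epsilon>0$, since accuracy persists when $\epsilon$ is increased. We may also assume that $\epsilon$ is below a small constant. Otherwise all claims are immediate, because $E_\rho\le\sqrt\eta$ and the maximum in Theorem 1(b) is at most $1$.

For $s=0,1,\dots,\lfloor\sigma r/(10\epsilon)\rfloor$, define
$$D_s=5s\epsilon/\sigma\in[0,r/2],\qquad d^s=u^*(D_s)\in[0,r/2]^n.$$
At load $d^s$, it is optimal for every bus to supply exactly its own load. By (C1) there is an equilibrium for $d^s$. Denote its setpoints by $u^s$, its common frequency by $\omega^s$, its flows by $P^s$, and its angles by $\theta^s$, normalized so that $\theta_1^s=0$. Condition (C2) gives $\|u^s-d^s\|\le\epsilon$. Hence, by (2),
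$$|\omega^s|\le\Delta':=\min\{\Delta,n\epsilon/K\},\qquad\|\theta^s\|\le C\epsilon.\tag{11}$$

The next lemma splices these equilibria together.

**Lemma 2.** *Suppose that indices $s_1,\dots,s_n$, a number $\bar\omega$, and angles $\theta$ satisfy*
$$|\bar\omega-\omega^{s_i}|\le\eta,\qquad|B_{ij}(\theta_i-\theta_j)-P_{ij}^{s_i}|\le\eta\qquad\text{for all }i\text{ and }j\sim i.\tag{12}$$
*Then $s_1=\dots=s_n$. For frequency-only controllers, the first inequality alone gives this conclusion.*

*Proof:* In the frequency-only case, take $\theta=0$. Put $u_i=u_i^{s_i}$ and $d=u-\bar\omega k-L\theta$. By (2), (11), and (12), we have $|d_i-d_i^{s_i}|\le C(\eta+\epsilon)$. Thus $d\in[-r,r]^n\subseteq\mathcal D$.

Start the network at frequency $\bar\omega$ and angles $\theta$. Start controller $i$ in the internal state it has initially in equilibrium $s_i$. Choose constant meter errors so that bus $i$ receives exactly the readings of that equilibrium. By (12), these errors are at most $\eta$.

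Controller $i$ then outputs $u_i^{s_i}$ forever. By the definition of $d$, the frequencies and flows stay constant. We therefore have a closed-loop solution, and (C2) applies to it. With $D=\mathbf 1^\top d$,
$$|u_i^*(D)-u_i^*(D_{s_i})|\le|u_i^*(D)-u_i|+|u_i^{s_i}-u_i^*(D_{s_i})|\le2\epsilon.$$
By (4), every $D_{s_i}$ is within $2\epsilon/\sigma$ of $D$. Distinct points $D_s$ are at least $5\epsilon/\sigma$ apart, so the indices coincide. ∎

*Proof of Theorem 1(a):* Partition $[-\Delta',\Delta']$ into at most $1+2\Delta'/\eta$ intervals of length at most $\eta$. Consider the indices $s$ for which $\omega^s$ lies in one fixed interval. Let $\bar B=\max B_{ij}$, and let $x^s$ be $\bar B\theta^s/\eta$ rounded to the nearest integers. By (11), $\|x^s\|\le q:=2+\lceil C\epsilon/\eta\rceil$.

These vectors form an angle code. Indeed, suppose that $z$ and $s_1,\dots,s_n$ satisfy (6). Then $\theta=\eta z/\bar B$ and $\bar\omega=\omega^{s_1}$ satisfy (12), so Lemma 2 shows that the indices are equal. Summing over the intervals gives
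$$\frac{\sigma r}{10\epsilon}\le\Big(1+\frac{2\Delta'}{\eta}\Big)M(q).\tag{13}$$

If $\epsilon\le\eta$, the right side of (13) is bounded by a constant, which is impossible for small $\eta$. Thus $\epsilon>\eta$, and Proposition 1(a) gives $M(q)\le C(\epsilon/\eta)^\rho$. Consequently,
$$\epsilon^{\rho+1}(\eta+\Delta')\ge c\,\eta^{\rho+1}.\tag{14}$$
Using $\Delta'\le\Delta$ gives the first term of $E_\rho$. Using $\eta+\Delta'\le C\epsilon$ gives the second. ∎

*Proof of Theorem 1(b):* By Lemma 2, each interval contains $\omega^s$ for at most one $s$. Thus (13) holds with $M(q)$ replaced by $1$. The same calculation gives (14) with $\rho$ replaced by $0$. ∎

*Proof of Theorem 1(c):* Suppose that a scheme is $(0,0)$-accurate, and apply the construction above with a small positive $\epsilon$. Then $u^s=d^s$, so $\omega^s=0$ and $P^s=0$ for all $s$. Every choice of indices satisfies (12) with $\bar\omega=0$ and $\theta=0$. This contradicts Lemma 2, since there are at least two indices.

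For frequency-only controllers with $\Delta=0$, all $\omega^s$ vanish. The same contradiction then arises whenever $\epsilon$ is below a small constant. ∎

*Proof of Theorem 3:* Theorem 1(a) gives $\epsilon/\eta\ge c\eta^{-1/(\rho+2)}$. Hence $q\to\infty$ in (13) as $\eta\to0$, uniformly over schemes and $\Delta$. By Proposition 1(d), $M(q)=o((\epsilon/\eta)^\rho)$. The constant in (14) can therefore be replaced by a function of $\eta$ that tends to infinity. ∎

**Remark 1.** The proof of Theorem 1 uses only loads in $[-r,r]^n$. The theorem therefore also holds with line limits $\underline P_{ij}<0<\overline P_{ij}$, after shrinking $r$ so that they are inactive at the optimum. For $\Delta=0$, the proof uses no frequency error. Thus exact frequency restoration forces $\epsilon\ge c\eta^{\rho/(\rho+1)}$ even with perfect frequency meters.

### B. Proof of Theorem 2

We use the following elementary fact.

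- **(F)** If integers $a_{ij}$, indexed by ordered pairs of adjacent buses, sum to zero along every closed walk of length at most $n$, then $a_{ij}=z_i-z_j$ for some $z\in\mathbb Z^n$.

Indeed, walks of length two give $a_{ij}=-a_{ji}$, and every cycle has length at most $n$.

**Lemma 3.** *Fix a load $d\in\mathcal D$ and setpoints $u\in\mathcal U$.*

*(A) If $\|\hat d-d\|\le C_1\eta$ and $\|u-u^\sharp(\hat d)\|\le\eta$, then every bus passes on all settled readings.*

*(B) If every bus passes on some settled readings, then $|\omega^{\rm ss}|\le\Delta$ and $\|u-u^*(\mathbf 1^\top d)\|\le(n+1)\beta+K\delta$.*

*Proof:* (A) For small $\eta$, the sum of $\hat d$ lies in $I$. By (P), the readings are within $\tau$ of $\nu h$ and $\theta_i^\sharp-\theta_j^\sharp$, where $(\nu,m)$ is the pair used in (8). This pair satisfies (10) at every bus.

(B) Let bus $i$ pass with the pair $(\nu_i,m_i)$. By (P), $|\omega^{\rm ss}-\nu_ih|\le2\tau<h/2$. Hence all $\nu_i$ equal one value $\nu$, and $|\omega^{\rm ss}|\le Qh\le\delta\le\Delta$.

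Put $a_{ij}=x_i^{m_i}-x_j^{m_i}$. By (P) and (10),
$$\operatorname{dist}\big(\theta_i^{\rm ss}-\theta_j^{\rm ss}-ha_{ij},\ \Lambda\mathbb Z\big)\le2\tau.$$
Let $A$ be the sum of the $a_{ij}$ along a closed walk of length at most $n$. The angles cancel along the walk, so $\operatorname{dist}(hA,\Lambda\mathbb Z)\le2n\tau<h$. Thus $2nq+1$ divides $A$. Since $|A|\le2nq$, we get $A=0$. By (F) and Definition 2, all $m_i$ equal one value $m$.

It follows that $\|u-u^*(D_{\nu,m})\|\le\beta$. By (2), $|\mathbf 1^\top d-D_{\nu,m}|\le n\beta+K\delta$. The claim follows because $u^*$ is 1-Lipschitz. ∎

By (7), (9), and Proposition 1(b) and (c), the error in (B) has the size claimed in Theorem 2. Here we use $2\le q\le1/\eta$.

Both algorithms satisfy (C1). If we start at $u^\sharp(d)$ with the network in steady state, then no test fails, by (A), and no setpoint changes. For (C2), it suffices to show that $u$ eventually stays at a value at which every bus passes on settled readings.

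*1) Algorithm 1:* Consider the cycles that begin after $t_0$. Every reading at the end of a slot is settled. Each pulse raises $\omega^{\rm ss}$ by $10\eta$, and a difference of two settled readings has error at most $4\eta$. Thus every bus hears a pulse exactly when at least one is sent.

If no test ever fails in these cycles, we are done. If a test fails, all buses hear the pulse in slot 2. They then receive the same vector $\hat d$, which satisfies $\|\hat d-d\|\le C_1\eta$, and they move to $u^\sharp(\hat d)$. By (A), no test fails again. In particular, at most one of these cycles contains a pulse, and a cycle lasts $O(\log^2(1/\eta))$.

*2) Algorithm 2:* Let $\omega_0=\min_j(\overline u_j-\underline u_j)/(4K)$. The frequency $\omega_j$ is a linear function of $\xi$ and $u_j-d_j$. By Lemma 1 there is therefore a constant $t_1>0$ such that, after $t_0$, $\omega_j$ changes by at most $\omega_0/2$ within time $t_1$ as long as $u_j$ is unchanged.

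Suppose a bus redraws at a time after $t_0$. Consider the following sequence of events.

1. The new setpoint gives $|\omega^{\rm ss}|\ge\omega_0$. By (2), this has probability at least $1/2$.
2. No clock ticks for a time $T$.
3. Every clock ticks exactly once in the next interval of length $t_1$, and each bus $j$ that redraws lands within $\eta$ of $u_j^\sharp(d)$.
4. No clock ticks for a further time $T$.

The sequence has conditional probability at least some $p>0$, whatever the past. In step 3, each bus reads $|\hat\omega_j|\ge\omega_0/2-2\eta>\delta$ for small $\eta$, so it fails and redraws. After step 4 the readings are settled, and by (A) no bus redraws again.

The probability of more than $l(n+1)$ redraws after $t_0$ is therefore at most $(1-p)^l$. Almost surely there is a last redraw, and afterwards every bus passes on settled readings. ∎

**Remark 2.** Both conditions of Definition 1 are needed for Theorem 1. Suppose the buses exchange $\hat d$ in every cycle and apply $\tilde u$ with $\gamma=C\eta$. Then both errors are $O(\eta)$, but the pulses do not stop, so (C1) fails. If they exchange $\hat d$ only once, from a prescribed initial state, both errors are again $O(\eta)$, but (C2) fails. Theorem 1 is the cost of having an equilibrium and also recovering from arbitrary states.

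## V. Examples

**Example 1 (the local law of [1]).** This law reads only the frequency, and its equilibria have zero frequency deviation. Theorem 1(c) shows that it cannot be globally optimal for any choice of gains.

A gap remains even from zero initial conditions. Take two identical buses with $f_i(u)=u^2/2$, a line of susceptance $B$, a load $(D,0)$, and inactive limits. Let $\kappa>0$ be the coefficient of the frequency integral in the law. At rest, $u_i=-\kappa\theta_i$, $u_1+u_2=D$, and $u_1-D=B(\theta_1-\theta_2)$. Therefore
$$u_1-u_2=\frac{\kappa D}{\kappa+2B},$$
whereas optimality requires $u_1=u_2$. The gap is small at low gain, in agreement with [5].

**Example 2 (leaky integrators).** Take $f_i(u)=a_iu^2/2$, inactive limits, and constant frequency errors $e_i$. A leaky integrator [6] with leak $\kappa a_i$ has the steady state $u_i=-(\omega+e_i)/(\kappa a_i)$. By (2), its frequency error is $O(\kappa+\eta)$ and its dispatch error is $O(\kappa+\eta/\kappa)$.

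For $\Delta\ge C\eta$, choosing $\kappa$ proportional to $\min\{\Delta,\sqrt\eta\}$ matches Theorem 1(b). In this setting, no frequency-only scheme satisfying Definition 1 improves on that steady-state trade-off by more than a constant. Theorem 2 shows that flow meters improve it by a power of $\eta$.

**Example 3 (network topology).** Theorems 1–3 give the following optimal dispatch errors.

| Network | $\rho$ | $\Delta=C\eta$ | Best choice of $\Delta$ |
|---|---|---|---|
| Radial, or any network with a bridge | $1$ | $\Theta(\eta^{1/2})$ | $\Theta(\eta^{2/3})$ |
| Ring, $n\ge4$ | $2$ | $\eta^{2/3-o(1)}$, not $O(\eta^{2/3})$ | $\eta^{3/4-o(1)}$, not $O(\eta^{3/4})$ |
| Complete | $n-1$ | $\Theta(\eta^{(n-1)/n})$ | $\Theta(\eta^{n/(n+1)})$ |

The exponent depends on the buses at a cut rather than on the number of lines. Join two complete networks, each with at least $2l$ buses, by $l$ tie lines. If the tie lines have disjoint endpoints, then $\rho=2l-1$. If they all leave one bus, then $\rho=l$.

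## VI. Conclusion

In the linearized model, no communication-free scheme with equilibria and global accuracy attains the optimal dispatch exactly. With a controllable IBR at every bus, no line limits, and $\Delta\ge C\eta$, its best error is $E_\rho(\eta,\Delta)$ up to a subpolynomial factor. The exponents are set by the smallest cut boundary of the network. The two algorithms establish tightness and are not proposed for deployment: they use exact network data, and Algorithm 2 has large transients and may be very slow. The optimal exponents with congested lines or with uncontrolled buses remain open.

## Appendix: Proof of Proposition 1

### A. Parts (a) and (c)

(a) Choose $S$ with $|\partial S|=\rho+1$. Suppose that $x^m-x^{m'}$ equals a constant $t$ on $\partial S$. Define $z=x^m$ on $S$ and $z=x^{m'}+t\mathbf 1$ off $S$. Then (6) holds with $m_i=m$ on $S$ and $m_i=m'$ off $S$, so $m=m'$. An index is thus determined by $\rho$ differences on $\partial S$, each of which lies in $\{-2q,\dots,2q\}$.

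(c) Fix a rooted spanning tree. For $1\le m\le q$, let $x_i^m=m$ at buses of odd depth and $x_i^m=0$ elsewhere. On each tree edge $ij$, (6) gives $m_i=|z_i-z_j|=m_j$. Hence $M(q)\ge q$. If $G$ is complete, every bus sees all differences, so the $(2q+1)^{n-1}$ vectors with first entry zero form a code. ∎

### B. Part (b)

We use the following integer form of a theorem of Lovász, Saks, and Schrijver [16].

**Proposition 2** ([15, Theorem 3]). *Let a hypergraph have edges $e_1,\dots,e_n$, with repetitions allowed, and edge connectivity $\lambda$. There are vectors $v_1,\dots,v_n\in\mathbb Z^{n-\lambda}$, any $n-\lambda$ of which are linearly independent, such that $v_j^\top v_l=0$ whenever $e_j\cap e_l=\emptyset$.*

*1) A quadratic form in local differences.* Apply Proposition 2 to the edges $e_j=N[j]$. The set $N[j]$ meets both $S$ and its complement exactly when $j\in\partial S$, so $\lambda=\rho+1$.

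The space $W=\{w\in\mathbb Q^n:\sum_jw_jv_j=0\}$ has dimension $\rho+1$. By the independence property, a nonzero $w\in W$ has at most $\rho$ zero entries. No coordinate vanishes on all of $W$, since otherwise we could impose $\rho$ further zeros on a nonzero vector. Hence $W$ contains an integer vector $w$ with no zero entry.

Replace each $v_j$ by $w_jv_j$. This preserves all the properties above and makes $\mathbf 1\in W$. Since now $\sum_jv_j=0$,
$$\Phi(z):=\Big\|\sum_jz_jv_j\Big\|_2^2=-\sum_{j<l}(v_j^\top v_l)(z_j-z_l)^2.$$
Each nonzero term has $j,l\in N[i]$ for some $i$. Assign it to one such $i$. This gives $\Phi=\sum_i\Phi_i$, where $\Phi_i$ is an integer quadratic form in the differences $z_i-z_j$, $j\sim i$.

*2) The code.* Let $b,\ell\ge1$ be integers. The lattice $\{w\in W\cap\mathbb Z^n:w_1=0\}$ has rank $\rho$, so it has at least $cb^\rho$ points with $\|w\|\le b$. To each $\ell$-tuple $(w^0,\dots,w^{\ell-1})$ of such points, associate the integers
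$$\phi_i=\sum_t\Phi_i(w^t),\qquad i\in\mathcal N.$$
They satisfy $\sum_i\phi_i=0$, and the vector $\phi$ takes at most $(C\ell b^2)^n$ values. We can therefore select
$$M\ge(cb^\rho)^\ell/(C\ell b^2)^n\tag{15}$$
distinct tuples $(w^{m,t})_t$, $1\le m\le M$, with the same $\phi$. Put $R=2nb+1$ and $x^m=\sum_tR^tw^{m,t}$. Then $\|x^m\|\le R^\ell$.

*3) Verification.* Suppose that $z$ and $m_1,\dots,m_n$ satisfy (6). Put $a_{ij}^t=w_i^{m_i,t}-w_j^{m_i,t}$, so that $z_i-z_j=\sum_tR^ta_{ij}^t$.

Let $A_t$ be the sum of the $a_{ij}^t$ along a closed walk of length at most $n$. Then $\sum_tR^tA_t=0$ and $|A_t|\le2nb<R$, which forces every $A_t$ to vanish. By (F), $a_{ij}^t=z_i^t-z_j^t$ for integer vectors $z^t$, which we normalize by $z_1^t=0$.

The form $\Phi_i$ depends only on the differences at bus $i$. Therefore
$$\sum_t\Phi(z^t)=\sum_i\sum_t\Phi_i(w^{m_i,t})=\sum_i\phi_i=0.$$
Since $\Phi\ge0$, every $z^t$ lies in $W$.

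The vector $z^t-w^{m_i,t}\in W$ is constant on $N[i]$. Subtracting that constant times $\mathbf 1$ leaves a vector of $W$ with at least $\rho+1$ zeros, which must vanish. The first coordinate shows that the constant is zero. Thus $w^{m_i,t}=z^t$ for all $i$ and $t$, and all $m_i$ coincide.

*4) Size.* For large $q$, take $\ell=\lceil\sqrt{\log q}\rceil$ and $b=\lfloor q^{1/\ell}/(3n)\rfloor$. Then $R^\ell\le q$ and $q^{1/\ell}/(6n)\le b\le e^{\sqrt{\log q}}$. Substitution in (15) gives $M\ge q^\rho\exp(-C\sqrt{\log q})$. Bounded values of $q$ are covered by enlarging $C$. ∎

### C. Part (d)

We use the hypergraph removal lemma of Gowers and of Nagle, Rödl, Schacht, and Skokan, in the following form.

**Proposition 3** ([19]). *Let $\mathcal F$ be a family of $l$-element subsets of $\mathcal N$, and let $\alpha>0$. There is $\alpha'>0$ with the following property. Let $V$ be a finite set and let $A_e\subseteq V^e$ for $e\in\mathcal F$. Suppose that at most $\alpha'|V|^n$ vectors $z\in V^n$ satisfy $z|_e\in A_e$ for all $e$. Then one can delete at most $\alpha|V|^l$ elements from each $A_e$ so that no such vector remains.*

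Here every $N[i]$ has $l=\rho+1$ elements, and $n\ge\rho+2$. Take an angle code of height $q$ and size $M$. Let $V=\{-q,\dots,2q\}$ and
$$Z=\{x^m+t\mathbf 1:1\le m\le M,\ 0\le t\le q\}.$$
Let $A_{N[i]}$ be the set of restrictions of members of $Z$ to $N[i]$.

If $x^m+t\mathbf 1$ and $x^{m'}+t'\mathbf 1$ agree on $N[i]$, then (6) holds for $z=x^m$, with index $m'$ at bus $i$ and index $m$ elsewhere. Hence $m=m'$ and $t=t'$. Thus $|Z|=M(q+1)$, where $M$ is the size of the chosen code, and each deleted element destroys at most one member of $Z$.

If all restrictions of some $z\in V^n$ lie in the sets $A_{N[i]}$, then Definition 2 and the connectivity of $G$ give $z\in Z$. By part (a), $|Z|=O(q^{\rho+1})=o(|V|^n)$. For every $\alpha>0$ and all large $q$, Proposition 3 therefore gives
$$|Z|=(q+1)M\le n\alpha(3q+1)^{\rho+1}.$$
Hence $M=o(q^\rho)$. ∎

## References

[1] X. Wang and X. Chen, "Distributed coordination of grid-forming and grid-following inverters for optimal frequency control in power systems," arXiv:2411.12682.

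[2] F. Dörfler, J. W. Simpson-Porco, and F. Bullo, "Breaking the hierarchy: Distributed control and economic optimality in microgrids," *IEEE Trans. Control Netw. Syst.*, vol. 3, no. 3, 2016.

[3] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," in *Proc. Amer. Control Conf.*, 2015.

[4] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," *Automatica*, vol. 79, 2017.

[5] J. Zhang and E. Modiano, "Joint frequency regulation and economic dispatch using limited communication," arXiv:1805.10516.

[6] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and tradeoffs," *IEEE Trans. Autom. Control*, vol. 64, no. 10, 2019.

[7] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187.

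[8] M. Parandehgheibi, K. Turitsyn, and E. Modiano, "Distributed frequency control in power grids under limited communication," in *Proc. IEEE Conf. Decis. Control*, 2016.

[9] M. Angjelichinoski, Č. Stefanović, and P. Popovski, "Modemless multiple access communications over powerlines for DC microgrid control," arXiv:1609.04216.

[10] S. Dolev, M. G. Gouda, and M. Schneider, "Memory requirements for silent stabilization," *Acta Inform.*, vol. 36, 1999.

[11] A. Korman, S. Kutten, and D. Peleg, "Proof labeling schemes," *Distrib. Comput.*, vol. 22, 2010.

[12] B. Awerbuch, B. Patt-Shamir, G. Varghese, and S. Dolev, "Self-stabilization by local checking and global reset," in *Proc. Int. Workshop Distrib. Algorithms*, 1994.

[13] H. P. Young, "Learning by trial and error," *Games Econ. Behav.*, vol. 65, 2009.

[14] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, 1946.

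[15] P. Vrana and M. Christandl, "Entanglement distillation from Greenberger–Horne–Zeilinger shares," *Commun. Math. Phys.*, vol. 352, 2017. Theorem numbering follows arXiv:1603.03964.

[16] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, 1989; correction, vol. 313, 2000.

[17] N. Alon, K. Efremenko, and B. Sudakov, "Testing equality in communication graphs," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[18] L. Esperet and J.-F. Raymond, "Multiparty equality in the local broadcast model," arXiv:2510.09143.

[19] T. Tao, "A variant of the hypergraph removal lemma," *J. Combin. Theory Ser. A*, vol. 113, 2006.
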